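# Propagation of Finite Excitation in Adaptive Vehicular Platooning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Composite adaptive platooning identifies a vehicle's powertrain time constant once the vehicle has been excited over a finite interval. A follower at equilibrium, however, is excited only by its predecessor, and the protocol is designed to attenuate what is passed on. This work studies how much excitation a leader maneuver delivers to distant vehicles in a platoon that starts at equilibrium. The answer changes at an explicit threshold $r^*$ for the ratio between the true time constant and its initial estimate. For ratios uniformly below $r^*$ and small maneuvers, the total excitation is finite. If the leader's speed changes, the excitation and learning rate of vehicle $n$ then decay as $n^{-3/2}$ and $n^{-2}$, with explicit constants. For nearly equal ratios above $r^*$, a suitably designed maneuver of size $\varepsilon$ gives all but the first $O(\log(1/\varepsilon))$ vehicles of any finite platoon a learning rate bounded below independently of $\varepsilon$ and of the length. For a common and sufficiently large ratio, under a damping condition on the gains, every maneuver with a power-law onset, however weak, drives infinitely many vehicles above a fixed learning rate.

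**Index Terms**—Longitudinal platooning, composite adaptive control, finite excitation, string stability, bursting.

## I. Introduction

An adaptive platoon should attenuate disturbances along the string, and each of its vehicles should learn its own dynamics. These requirements interact, because the disturbances are the data from which the vehicles learn. We study this interaction for the composite model reference adaptive control (C-MRAC) protocol of Wen, Baldi, Wang, Yu and Liu [1].

### A. Related work on adaptive platooning

Adaptive control of vehicle strings is studied in [2], [3]. The disturbance decoupling approach of [4] was made adaptive in [5]. Correct estimation of the powertrain time constant without persistent excitation was then obtained by concurrent learning in [6], and by composite adaptation in [1], which builds on [7].

The theorems in [1], [6] concern one predecessor-follower pair. They apply to each pair in a string, but their convergence rates depend on an excitation level that is taken as given. In their simulations without persistent excitation, this level comes from nonzero initial errors.

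### B. Related work on weak excitation and instability

Excitation that vanishes in time is treated in [8]. In a single adaptive loop, a temporary instability can restore excitation, which is known as bursting [9]. Amplification along linear strings is classical [10]. The growth of every nonzero perturbation to a fixed size is called the hair-trigger effect in reaction-diffusion theory [11]; see [12] for the associated fronts. Its classical proofs use comparison principles, which are not available here.

We borrow Fourier splitting from [13], the instability bootstrap from [14], and logarithmic convexity from [15].

### C. Contribution of this study

We analyze the nonlinear protocol of [1] without modifying it.

1. Where [1], [6] assume an excitation level, we compute it. Theorem 1 gives its asymptotics along a heterogeneous string, for small maneuvers below an explicit threshold.
2. Theorem 2 shows that the threshold is sharp. Above it, for nearly equal initial mismatches, designed maneuvers of arbitrarily small size give arbitrarily many vehicles a fixed learning rate.
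3. Theorem 3 gives a counterpart of bursting along the string. It holds for a common large mismatch, sufficiently damped gains, and every maneuver with a power-law onset.

Section II states the problem and Section III proves these results. Section IV evaluates their conditions for the gains of [1], and Section V concludes.

*Notations:* For signals on $[0,\infty)$, $\|f\|$ is the $L^2$ norm, $\|f\|_\infty$ the supremum norm, $\|f\|_\sigma=\|e^{-\sigma t}f\|$, and $\hat f(s)$ the Laplace transform. Transfer functions act on signals with zero initial state. Frequency integrals use $d\omega/2\pi$. Positive constants $C,c_0,c_1$ depend on neither the vehicle index nor the maneuver. Constants in $O(\cdot)$ may depend on the maneuver.

## II. Control Problem Statement

The leader $i=0$ and the followers $i=1,2,\dots$ obey
$$\dot s_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i=-a_i+u_i .$$
Coupling is unidirectional, so a finite platoon is an initial segment of this string. For a headway $h>0$, let $e_i=s_{i-1}-s_i-hv_i$, $\nu_i=v_{i-1}-v_i$ and $x_i=[e_i\ \nu_i\ a_i]^\top$. Then $\dot e_i=\nu_i-ha_i$.

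### A. The Composite Protocol

The controller of [1] is
$$u_i=a_i+\hat\tau_i\phi_i,\qquad h\phi_i=ce_i+b\dot e_i+a_{i-1}-a_i, \tag{1}$$
where $\hat\tau_i$ is the estimate and $b,c>0$. In the notation of [1], $b=h\theta_2/\tau_{\bar f}$ and $c=h\theta_1/\tau_{\bar f}$.

The reference model is a virtual follower of vehicle $i-1$ that uses (1) with an exact estimate. Denote its state by $\bar x_i$ and its Hurwitz state matrix by $\bar A$. Let $\tilde x_i=x_i-\bar x_i$, $\tilde B=[0\ 0\ 1]^\top$ and $\bar A^\top P+P\bar A=-Q<0$. The estimator is
$$\chi_i=\frac{s}{\kappa s+1}a_i,\qquad \xi_i=\frac1{\kappa s+1}(\hat\tau_i\phi_i),$$
$$\dot\Omega_i=-k_i\Omega_i+\chi_i^2,\qquad \dot M_i=-k_iM_i+\chi_i\xi_i,$$
$$\dot{\hat\tau}_i=-\gamma\tilde B^\top P\tilde x_i\phi_i-\gamma_{\rm C}(\bar\Omega_i\hat\tau_i-\bar M_i).$$
Here $k_i=k_L+(k_U-k_L)\tanh(\theta|\dot\xi_i|)$, with $k_U>k_L>0$ and $\kappa,\theta,\gamma,\gamma_{\rm C}>0$. Further, $\bar\Omega_i(t)=\max_{[0,t]}\Omega_i$, and $\bar M_i$ is $M_i$ at the last maximizing time.

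Throughout, the platoon **starts at equilibrium**: $a_0$, $x_i$, $\bar x_i$, $\Omega_i$, $M_i$ and the filter states vanish at $t=0$. Define
$$r_i=\tau_i/\hat\tau_i(0),\qquad \rho_i(t)=\hat\tau_i(t)/\tau_i .$$
All $\tau_i$ and $r_i$ lie in fixed compact subsets of $(0,\infty)$. Since $\xi_i=\tau_i\chi_i$ and $M_i=\tau_i\Omega_i$,
$$\dot a_i=\rho_i\phi_i,\qquad \dot{\tilde x}_i=\bar A\tilde x_i+\tilde B(\rho_i-1)\phi_i, \tag{2}$$
$$\dot\rho_i=-\gamma\tau_i^{-1}\tilde B^\top P\tilde x_i\phi_i-\gamma_{\rm C}\bar\Omega_i(\rho_i-1). \tag{3}$$
Put
$$D(s)=s^2+bs+c,\qquad K(s)=\frac{hs^2}{D(s)},\qquad H(s)=\frac1{hs+1}.$$
Combining $\ddot e_i=a_{i-1}-a_i-h\dot a_i$ with (1) gives $De_i=h(\phi_i-\dot a_i)$, and hence
$$(hs+1)a_i+K(\phi_i-\dot a_i)=a_{i-1}. \tag{4}$$

### B. Problem

**Definition 1 (Maneuver).** A maneuver is a leader acceleration $a_0$ produced by a bounded input of finite duration. Its size is $\|a_0\|+\|\dot a_0\|$, and its speed change is $\Delta v=\int_0^\infty a_0\,dt$. It has a *power-law onset* if $a_0(t)/t^p$ has a finite nonzero limit as $t\downarrow0$, for some $p>0$.

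Every nonzero piecewise analytic input gives a power-law onset when time is counted from its start.

**Definition 2 (Excitation level and learning rate).**
$$E_i=\|\chi_i\|^2,\qquad \lambda_i=\gamma_{\rm C}\sup_t\Omega_i(t).$$

The finite excitation condition of [1] is $E_i>0$. The number $\lambda_i$ is the limit of the damping coefficient in (3). Note that $\lambda_i/\gamma_{\rm C}\le E_i\le\|\dot a_i\|^2$.

**Problem:** Determine how $E_n$ and $\lambda_n$ behave for large $n$ after one maneuver. $\diamond$

## III. Propagation of the Excitation

### A. Threshold and Preliminary Bounds

If the estimate is frozen with ratio $r$, then (4) becomes $F_ra_i=a_{i-1}$, where
$$F_r(s)=1+hs+(r-1)sK(s).$$
Expanding the modulus gives
$$|F_r(j\omega)|^2=1+h^2\omega^2\,\frac{(c-r\omega^2)^2+\frac{2b}{h}(r^*-r)\omega^2}{|D(j\omega)|^2},\qquad r^*=1+\frac{hb}2 . \tag{5}$$
For $r>r^*$, the frozen string therefore amplifies some frequencies exponentially in the vehicle index. The adaptive string remains bounded for all ratios.

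**Lemma 1.** *For every maneuver and every $i\ge1$,*
$$|\rho_i(t)-1|\le|\rho_i(0)-1|,\qquad \|e_i\|_\infty+\|\dot e_i\|_\infty+\|a_i-H^ia_0\|_\infty\le C .$$
*Moreover, $\sup_i\|\phi_i\|_\infty<\infty$, and $\|a_i\|_\infty+\|\phi_i\|_\infty\le C$ for all large $i$.*

*Proof.* The Lyapunov function of [1],
$$V=\tfrac12\tilde x_i^\top P\tilde x_i+\tau_i(\rho_i-1)^2/(2\gamma),$$
satisfies $\dot V\le-\frac12\tilde x_i^\top Q\tilde x_i$. This gives global existence, the bound on $\rho_i$, and $\|\tilde x_i\|+\|\tilde x_i\|_\infty\le C$. The reference spacing error is identically zero, so $\|e_i\|+\|e_i\|_\infty+\|\dot e_i\|_\infty\le C$.

Iterating $a_i=H(a_{i-1}-\ddot e_i)$ gives
$$a_n-H^na_0=-\sum_{k=1}^ns^2H^ke_{n-k+1}.$$
The terms $k=1,2$ are bounded through $\|\dot e_i\|_\infty$. For $k\ge3$, the impulse response of $s^2H^k$ has $L^2$ norm at most $Ck^{-5/4}$, which is summable. The last assertions follow from (1) and $\|H^na_0\|_\infty\le Cn^{-1/4}\|a_0\|$. ∎

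From (2), (3) and $\Omega_i\le\|\chi_i\|_\infty^2/k_L$ we also get, on every interval $[0,t]$,
$$\|\tilde x_i\|\le C\|\phi_i\|,\quad \|\tilde x_i\|_\infty+\|\chi_i\|_\infty\le C\|\phi_i\|_\infty,\quad \|\dot\rho_i\|_\infty\le C\|\phi_i\|_\infty^2 . \tag{6}$$

### B. Fading Below the Threshold

We first need a dissipation inequality for time-varying estimates.

**Lemma 2.** *Let $I\subset(1/r^*,\infty)$ be a compact interval containing $1$. There are $\eta,c_1>0$ with the following property. Let $\rho:[0,t]\to I$ be Lipschitz, with $\|\dot\rho\|_\infty\le\eta$ or $\|\rho-1\|_\infty\le\eta$, and put $\mu=1/\rho-1$. For $p\in L^2(0,t)$, the zero-state solution of $(hs+1)a+K(\mu\dot a)=p$ satisfies*
$$\int_0^t(a^2+c_1\dot a^2)\le\int_0^tp^2 .$$

*Proof.* Put $e=hD^{-1}(\mu\dot a)$, $y=\dot e$, $z=h(p-a)-y$ and $G=hb\rho+\rho-1$. Then $\dot y=p-a-h\dot a$ and $h\dot a=\rho(ce+by+p-a)$. Substitution gives
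$$h\dot y=-Gy-hc\rho e+(1-\rho)z,$$
$$h^2(p^2-a^2)=z^2-y^2+h\frac d{dt}(y+ha)^2. \tag{7}$$
The condition $\rho>1/r^*$ gives $G>|1-\rho|$, so $\zeta=\max_I|1-\rho|/G<1$. For constant $\rho$, the function $S_0=h(y^2+c\rho e^2)/G$ obeys
$$\dot S_0=-2y^2+2(1-\rho)yz/G\le z^2-y^2-(1-\zeta)(y^2+z^2).$$
Also $\frac d{dt}(ey)\le-c\rho e^2/2+C(y^2+z^2)$. Adding a small multiple of $ey$ to $S_0$ gives a quadratic form $S\ge0$ with
$$\dot S\le z^2-y^2-c_0(e^2+y^2+z^2).$$

For varying $\rho$ there is an extra term of at most $C\eta(e^2+y^2+z^2)$. In the second alternative, use the form $S$ belonging to $\rho=1$. For small $\eta$ the extra term is absorbed. Integrate (7) and use $\dot a^2\le C(e^2+y^2+z^2)$. ∎

**Theorem 1.** *Let $\sup_ir_i\le\bar r<r^*$. There is $\varepsilon_0>0$ such that the following holds if either*

*(a) the maneuver has size at most $\varepsilon_0$, or*

*(b) the maneuver is arbitrary and $\sup_i|r_i-1|\le\varepsilon_0$.*

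*The total excitation satisfies*
$$\sum_{i\ge1}E_i\le C\|a_0\|^2, \tag{8}$$
*and*
$$\lim_{n\to\infty}n^{3/2}E_n=\frac{(\Delta v)^2}{4\sqrt\pi\,h^3},\qquad \lim_{n\to\infty}n^2\lambda_n=\frac{\gamma_{\rm C}(\Delta v)^2}{2\pi\mathrm e\,k_Lh^4}. \tag{9}$$

*Proof.* Write $A_i=\|a_i\|$, $J_i=\|\dot a_i\|$, $L_i=\|\ddot a_i\|$ and $\mu_i=1/\rho_i-1$. Choose $I$ in Lemma 2 to contain a fixed neighborhood of $1$ and of all $\rho_i(0)$.

*Step 1: one vehicle.* Differentiating (4) gives
$$(hs+1)\dot a_i+K(\mu_i\ddot a_i)=\dot a_{i-1}-K(\dot\mu_i\dot a_i), \tag{10}$$
with zero initial state. Consider a maximal initial interval on which $\rho_i\in I$ and $|\dot\rho_i|\le\eta$. Decrease $\eta$ so that the last term in (10) can be absorbed when Lemma 2 is applied. On this interval, $\|\dot a_i\|+\|\ddot a_i\|\le CJ_{i-1}$. Therefore, by (6),
$$\|\phi_i\|+\|\phi_i\|_\infty\le CJ_{i-1},\qquad \|\dot\rho_i\|_\infty+\int|\tilde x_i||\phi_i|\le CJ_{i-1}^2 . \tag{11}$$
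By (3), $\rho_i$ stays within $CJ_{i-1}^2$ of the segment from $\rho_i(0)$ to $1$. If $J_{i-1}$ is small enough, the interval is thus $[0,\infty)$. Lemma 2, applied to (4) and (10), then gives
$$A_i^2+c_1J_i^2\le A_{i-1}^2, \tag{12}$$
$$J_i^2+c_1L_i^2\le J_{i-1}^2(1+CJ_{i-1}^2). \tag{13}$$

*Step 2: the string.* In case (a), suppose $J_i\le2\varepsilon_0$ for $i<n$. Then (12) and (13) hold up to $n$, and $J_n^2\le J_0^2\exp(C\varepsilon_0^2)\le4\varepsilon_0^2$. By induction, (11)–(13) hold for all $i$.

In case (b), Lemma 1 and the second alternative of Lemma 2 give (12) for all $i$. Then $J_i\to0$, so (11) and (13) hold for large $i$.

In both cases, summing (12) proves (8). By (13), $J_n\le2J_i$ whenever $n\ge i$ and $i$ is large.

*Step 3: decay.* From (4),
$$a_n=H^na_0-\sum_{i=1}^nH^{n-i+1}K(\mu_i\dot a_i). \tag{14}$$
We have $|K(j\omega)|\le C\min(1,\omega^2)$, $\sum_{i\le n}J_i=O(\sqrt n)$ and $a_0\in L^1$. Hence the part of $a_n$ in the band $c_1\omega^2\le1/n$ has norm $O(n^{-1/4})$. It follows that $c_1J_n^2\ge A_n^2/n-O(n^{-3/2})$, and (12) yields
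$$(n+1)A_n^2\le nA_{n-1}^2+O(n^{-1/2}).$$
Thus $A_n^2=O(n^{-1/2})$. Summing (12) over $[n/2,n]$ and using $J_n\le2J_i$ gives $J_n=O(n^{-3/4})$. Then (13) gives $\sum_{i\ge n}L_i^2=O(n^{-3/2})$.

Next, (1) and (11) give $\|\phi_n\|_\infty+\|\dot\phi_n\|_\infty=O(n^{-3/4})$. Since $0\le\dot{\bar\Omega}_n\le\chi_n^2$ almost everywhere, differentiating (3) gives $\|\dot\mu_n\|_\infty+\|\ddot\mu_n\|_\infty=O(n^{-3/2})$. For large $n$, differentiate (10); the initial state is again zero. Lemma 2 yields
$$L_n\le L_{n-1}+C\|2\dot\mu_n\ddot a_n+\ddot\mu_n\dot a_n\|\le L_{n-1}+O(n^{-9/4}).$$
Some $i\in[n/2,n]$ has $L_i=O(n^{-5/4})$, so $L_n=O(n^{-5/4})$.

*Step 4: the profile.* Let $z_n=\dot a_n-sH^na_0$ and differentiate (14). For $i\le n/2$, use $|sH^kK|\le Ck^{-3/2}$ on the imaginary axis. For $i>n/2$, put the derivative on $\mu_i\dot a_i$ and use $|H^kK|\le C/k$. This gives $\|z_n\|=O(n^{-5/4}\log n)$. As $\|\dot z_n\|=O(n^{-5/4})$, also $\|z_n\|_\infty=o(1/n)$.

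Let $\varphi$ be the standard Gaussian density. We claim that
$$h^2n\,\chi_n(nh+h\sqrt n\,x)\longrightarrow\Delta v\,\varphi'(x) \tag{15}$$
uniformly and in $L^2(dx)$. The contribution of $z_n$ vanishes in both norms. The remaining part has Fourier transform
$$jy\,e^{jy\sqrt n}\Big(1+\frac{jy}{\sqrt n}\Big)^{-n}\,\frac{\hat a_0(jy/(h\sqrt n))}{1+\kappa jy/(h\sqrt n)}.$$
This tends to $jy\,e^{-y^2/2}\Delta v$. For $n\ge4$ it is dominated by a multiple of $|y|(1+y^2/4)^{-2}$, which proves (15).

The first limit in (9) follows from $\int\varphi'^2=1/(4\sqrt\pi)$. For the second, $k_n\to k_L$ uniformly in time, and the profile in (15) varies on the time scale $\sqrt n$. Thus $n^2(\Omega_n-\chi_n^2/k_L)\to0$ uniformly. Finally, $\max\varphi'^2=1/(2\pi\mathrm e)$. ∎

**Remark 1.** The limits (9) do not involve the time constants, the initial estimates or the feedback gains $b,c$. By (3) and (11),
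$$|\rho_n(t)-1|\ge|\rho_n(0)-1|e^{-\lambda_nt}-O(n^{-3/2}).$$
For $\Delta v\ne0$, the maneuver passes vehicle $n$ near time $nh$, but halving a fixed estimation error takes time at least of order $n^2$.

### C. Uniform Learning Above the Threshold

We now separate the frozen dynamics from the effect of adaptation. Put $w_i=(\rho_i-\rho_i(0))\phi_i$. Then $\phi_i=r_i(\dot a_i-w_i)$, and (4) becomes
$$F_{r_i}a_i=a_{i-1}+f_i,\qquad f_i=r_iKw_i . \tag{16}$$

**Lemma 3.** *Let $Y=\|a_{i-1}\|_\sigma+\|a_i\|_\sigma$. Uniformly for $\sigma$ bounded away from zero,*
$$\|\phi_i\|_\sigma\le CY,\qquad \|f_i\|_\sigma\le C\|\phi_i\|_\infty^2Y,\qquad \|f_i\|_{2\sigma}\le C\|\phi_i\|_\infty Y^2 .$$
*The same holds with all norms restricted to $[0,t]$.*

*Proof.* For any signal $u$,
$$\Big\|\int_0^\cdot u\Big\|_\sigma\le\frac{\|u\|_\sigma}\sigma,\qquad e^{-\sigma t}\Big|\int_0^tu\Big|\le\frac{\|u\|_\sigma}{\sqrt{2\sigma}}. \tag{17}$$
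The first claim follows from (1), $\dot\nu_i=a_{i-1}-a_i$ and $\dot e_i=\nu_i-ha_i$.

From (3), (6) and $\bar\Omega_i(t)\le\|\chi_i\|_\infty\int_0^t|\chi_i|$ we get $\|\dot\rho_i\|_\sigma\le C\|\phi_i\|_\infty\|\phi_i\|_\sigma$. Apply each inequality in (17) to $\dot\rho_i$, and use that $K$ is bounded on $\operatorname{Re}s\ge0$. ∎

**Theorem 2.** *For every $r>r^*$ there are $\delta,\eta,C>0$ with the following property. Suppose $|r_i-r|\le\eta$ for all $i$. For every $\varepsilon\in(0,1/2)$ and every $N$, some maneuver of size at most $\varepsilon$ gives*
$$\lambda_n\ge\delta\quad\text{whenever}\quad C\log(1/\varepsilon)\le n\le N .$$
*Its duration may depend on $N$ and $\varepsilon$.*

*Proof.* Let $\sigma_p$ be the maximum of $0$ and the real parts of the zeros of $F_r$. The function $W(\sigma)=\max_\omega|F_r(\sigma+j\omega)|^{-1}$ is continuous for $\sigma>\sigma_p$. Near $\sigma_p$ it exceeds $1$, either by (5) or because it blows up.

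Choose $\sigma_p<\sigma<\sigma'$ with $W(\sigma')>1$ and $W(\sigma)<W(\sigma')^3$. Let $s_0$ attain the maximum on $\operatorname{Re}s=\sigma'$. It is not real, since $F_r>1$ on $(0,\infty)$. For small $\eta$ there are $q>1$ and $W_0<q^3$ such that, for all $i$,
$$|F_{r_i}(s_0)|^{-1}\ge q,\qquad |F_{r_i}|^{-1}\le W_0\ \text{ on }\operatorname{Re}s\ge\sigma .$$

Take $a_0(t)=\varepsilon\psi(t)\operatorname{Re}e^{s_0(t-T)}$. Here $0\le\psi\le1$ is smooth, equals $1$ on $[1,T]$, vanishes outside $[0,T+1]$, and has $|\dot\psi|\le2$. The size is at most $C\varepsilon$, which suffices after rescaling $\varepsilon$.

Put $G_i=\prod_{k=1}^iF_{r_k}(s_0)^{-1}$, fix a small $\delta_1\in(0,1)$, and consider $n\le N$ with $\varepsilon q^n\ge1$. Define $t_n\le T$ by $\varepsilon|G_n|e^{\sigma'(t_n-T)}=\delta_1$. Set $m_i=\delta_1|G_i/G_n|$, so that $m_{i-1}\le m_i/q$. We use the norm
$$\mathcal N(u)^2=\int_0^{t_n}e^{2\sigma(t_n-t)}u(t)^2dt .$$

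Let $a_i^{\rm L}$ solve (16) with all $f_i=0$. Up to time $T$, the input differs from $\varepsilon\operatorname{Re}e^{s_0(t-T)}$ only on $(-\infty,1]$, where the difference has weighted norm at most $Ce^{(\sigma-\sigma')T}$. Hence, as $T\to\infty$ with $N$ fixed,
$$\mathcal N\big(a_i^{\rm L}-\varepsilon\operatorname{Re}(G_ie^{s_0(t-T)})\big)\to0 .$$
In particular, $\mathcal N(a_i^{\rm L})\le Cm_i$ for large $T$.

Let $d_i=\mathcal N(a_i-a_i^{\rm L})$, with the integral stopped at a variable time $t\le t_n$. As long as $d_i\le m_i$ for all $i\le n$, Lemma 3 gives $\mathcal N(\phi_i)\le Cm_i$. By (17), $a_i$, $\nu_i$ and $e_i$ are then bounded by $Cm_i$ on $[0,t]$. Since $|a_0|\le m_0$ there, $\phi_i$ is also bounded by $Cm_i$. Lemma 3 and (16) yield
$$d_i\le W_0d_{i-1}+Cm_i^3,\qquad\text{hence}\qquad d_i\le\frac{Cm_i^3}{1-W_0/q^3}.$$
For small $\delta_1$ this is below $m_i/2$. By continuity, the estimate holds up to $t_n$.

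It follows that $\chi_n$ is within $C\delta_1^3+o(1)$, in $L^2(t_n-1,t_n)$, of
$$\varepsilon\operatorname{Re}\Big(\frac{G_ns_0}{\kappa s_0+1}e^{s_0(t-T)}\Big).$$
Because $s_0$ is not real, this function has norm at least $c_0\delta_1$ there, whatever the phase of $G_n$. Choosing $\delta_1$ small and then $T$ large gives $\Omega_n(t_n)\ge e^{-k_U}c_0^2\delta_1^2/4$ for all the indices $n$ considered. ∎

By (8), below the threshold a maneuver of size $\varepsilon\le\varepsilon_0$ brings at most $C\varepsilon^2/\delta$ vehicles to rate $\delta$. Theorem 2 therefore shows that $r^*$ cannot be increased in Theorem 1.

### D. Self-Sustained Excitation

The next result does not require the maneuver to be designed. It uses the following condition on $r$, verified in Section IV.

**Condition (A).** For all $\sigma$ in some open subinterval of $(0,\infty)$, every local minimum value of $\omega\mapsto|F_r(\sigma+j\omega)|$ is less than $1$.

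**Theorem 3.** *Let $r_i=r>r^*$ for all $i$, and assume (A). There is $\delta>0$ such that every maneuver with a power-law onset satisfies*
$$\limsup_{n\to\infty}\lambda_n\ge\delta .$$

The proof shows that if the excitation stayed small, a suitable arrival time of the signal would be concave in the vehicle index. This makes the nonlinear terms summable. The growth rate along the string is then determined by a local minimum of $|F_r|$, which under (A) contradicts boundedness.

Write $F=F_r$. Fix $\alpha_1<\alpha_2<\alpha_3\le2\alpha_1$ in the interval of (A), with no zero of $F$ in the strip $\alpha_1\le\operatorname{Re}s\le\alpha_3$. On this strip, $|F|$ is comparable to $1+|\omega|$. We need an uncertainty inequality.

**Lemma 4.** *Let $\sigma\in[\alpha_1,\alpha_3]$. Let $\|u\|=1$ and $\int(t-T)^2u^2dt\le R^2$ for some $T$ and $R\ge1$. Let $U$ be the Fourier transform of $u$, evaluate $F$ at $\sigma+j\omega$, and suppose $\|FU\|\le B_0$. Put*
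$$\Pi=\|FU\|\,\|U/F\|,\qquad y=\|FU\|/\sqrt\Pi .$$
*Then $\Pi\ge1+c_0R^{-12}$, where $c_0$ may depend on $B_0$.*

*If $\sigma$ is fixed and $y_0>0$ is not a critical value of $\omega\mapsto|F(\sigma+j\omega)|$, there is $c'>0$ such that $\Pi\ge1+c'R^{-2}$ whenever $y$ is sufficiently close to $y_0$.*

*Proof.* Expanding the square gives
$$2(\Pi-1)=\int Z^2|U|^2,\qquad Z=\frac{|F|}y-\frac y{|F|}.$$
We have $\min|F|\le y\le B_0$, and $|U|^2\le(\int|u|)^2\le2\pi R$. Hence any six intervals of radius $d$ carry at most half the mass of $|U|^2$ when $d$ is a small multiple of $1/R$.

Outside a fixed bounded set, $|Z|\ge1$. Inside it, $|Z|$ is comparable to the modulus of $|D|^2(|F|^2-y^2)$, a polynomial in $\omega$ of degree six with leading coefficient $h^2r^2$. Centering the intervals at the real parts of its roots gives $|Z|\ge c_0d^6$ elsewhere. This proves the first claim.

In the second case the real zeros of $Z$ are uniformly simple. Thus $|Z|$ is at least a multiple of $d$ at distance $d$ or more from them. ∎

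*Proof of Theorem 3.* Suppose $\limsup\lambda_n<\delta$, with $\delta$ to be chosen. Write $X_i(\sigma)=\|a_i\|_\sigma$.

*Step 1: the regressors are small.* By Lemma 1, (1), (2) and (6), the signals $\dot\phi_i$, $\ddot a_i$ and $\ddot\chi_i$ are bounded by $C$ for large $i$. Also $\int_t^{t+1}\chi_i^2\le e^{k_U}\delta/\gamma_{\rm C}$. Interpolation on unit intervals gives $|\chi_i|+|\dot\chi_i|\le C\delta^{1/5}$. Since $\rho_i\phi_i=\chi_i+\kappa\dot\chi_i$ and $\rho_i\ge1/r$,
$$\|\phi_i\|_\infty\le\varepsilon:=C\delta^{1/5}\quad\text{for large }i .$$

*Step 2: decay is at most exponential.* For $\sigma\ge1$, Lemma 3 and (17) give $X_i\le(C/\sigma)(X_{i-1}+X_i)$. So $X_i\le(C/\sigma)X_{i-1}$ for all $i\ge1$ and $\sigma\ge\alpha_0$, where $\alpha_0\ge\max(1,\alpha_3)$ is independent of the maneuver.

On the disc $|s-4\sigma|\le\sigma$ we have $|F(s)|\le C\sigma$ and $|\hat f_i(s)|\le\|f_i\|_{2\sigma}=O(X_{i-1}(\sigma)^2)$. After enlarging $\alpha_0$, equation (16) shows that
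$$F(s)^n\hat a_n(s)\longrightarrow\Lambda(s):=\hat a_0(s)+\sum_{i\ge1}F(s)^{i-1}\hat f_i(s)$$
uniformly on each such disc. Thus $\Lambda$ is analytic near $[4\alpha_0,\infty)$.

At $s=4\sigma$ the sum is $O(X_0(\sigma)^2)=O(\sigma^{-2p-1})$, whereas $\sigma^{p+1}\hat a_0(4\sigma)$ has a nonzero limit. Therefore $\Lambda\not\equiv0$, and $\Lambda(s)\ne0$ for some $s\in[4\alpha_0,5\alpha_0]$. Since $|\hat a_n(s)|\le X_n(\sigma)$ for $\sigma\le\alpha_0$,
$$X_n(\sigma)\ge e^{-Bn}\qquad(0<\sigma\le\alpha_3,\ n\text{ large}), \tag{18}$$
with $B$ independent of the maneuver. From now on all indices are large.

*Step 3: growth ratios.* For $\sigma\in[\alpha_1,\alpha_3]$, put
$$q_i=X_i/X_{i-1},\qquad \eta_i=\|f_i\|_\sigma/X_{i-1}.$$
For small $\varepsilon$, (16) and Lemma 3 give $q_i\le C$ and $\eta_i\le1$. Let $U_i,\Pi_i,y_i$ be the quantities of Lemma 4 for $u_i=e^{-\sigma t}a_i/X_i$. By (16),
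$$\big|q_i\|FU_i\|-1\big|\le\eta_i,\qquad \|U_i/F\|\le q_{i+1}+C\eta_{i+1}. \tag{19}$$
Consequently,
$$q_{i+1}\ge\Pi_iq_i-C(\eta_i+\eta_{i+1}). \tag{20}$$

*Step 4: the arrival time is concave.* Let $g(\sigma)=1/(\alpha_2-\sigma)$ and
$$T_i=\min_{\alpha_1\le\sigma<\alpha_2}\frac{g(\sigma)-\log X_i(\sigma)}\sigma .$$
Let $\sigma_i$ be a minimizer and $g_i=g(\sigma_i)$. Then
$$X_i(\sigma)\le e^{g(\sigma)-\sigma T_i}\ \text{ on }[\alpha_1,\alpha_2),\quad\text{with equality at }\sigma_i. \tag{21}$$
For smaller weights, split the integral defining $X_i$ at $t=T_i$. Use (21) at $\alpha_1$ before that time, and $|a_i|\le C$ after it. This gives
$$X_i(\sigma)\le Ce^{-\sigma T_i}\ \text{ on }[\alpha_1/2,\alpha_1]. \tag{22}$$
Since $q_i\le C$, we have $T_i-T_{i-1}\ge-C$. The last estimate of Lemma 3, at weight $\sigma/2$, now yields
$$\|f_i\|_\sigma\le C\varepsilon e^{-\sigma T_{i-1}}\ \text{ on }[\alpha_1,\alpha_3]. \tag{23}$$

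By (18), there are arbitrarily large $i$ with $T_i-T_{i-1}\le B_1:=1+B/\alpha_1$. For any such $i$, (21) and (23) give, at the weight $\sigma_i$,
$$q_i\ge e^{-\alpha_2B_1},\qquad \eta_i+\eta_{i+1}\le C\varepsilon e^{-g_i}.$$
In particular, $\|FU_i\|\le C$ by (19).

Let $d$ be a small fixed multiple of $g_i^{-2}$, so that $g(\sigma_i+d)\le g_i+C$ and $d\le\alpha_1/2$. Evaluating (21) or (22) at $\sigma_i\pm d$ gives
$$\int\cosh\big(2d(t-T_i)\big)\,u_i^2\,dt\le C .$$
So Lemma 4 applies with $R=Cg_i^2$, and (20) gives, at $\sigma_i$,
$$q_{i+1}/q_i\ge1+c_0g_i^{-24}-C\varepsilon e^{-g_i}.$$
Choose $\delta$ so that the last term is at most $c_0g_i^{-24}/2$ for every value of $g_i$. This choice does not depend on the maneuver.

Using $\sigma_i$ as a competitor in the definitions of $T_{i\pm1}$, we obtain
$$T_{i+1}-2T_i+T_{i-1}\le-\frac1{\sigma_i}\log\frac{q_{i+1}}{q_i}\le-\frac{g_i^{-24}}C .$$
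The bound $B_1$ therefore passes to the next increment, and the inequality holds for all later indices. The increments are bounded below, so $\sum g_i^{-24}<\infty$. Hence $g_i\to\infty$ and $\sum e^{-g_i}<\infty$.

*Step 5: the limiting ratio is critical.* Eventually $\sigma_i>\alpha_1$. The convex function $\log X_i(\sigma)+\sigma T_i$ is at most $g_i$ at $\alpha_1$ and equals $g_i$ at $\sigma_i$. It is therefore at least $g_i$ on $[\alpha_2,\alpha_3]$. On that interval, (23) gives $\eta_{i+1}\le C\varepsilon e^{-g_i}$, which is summable.

By (20), $q_i(\sigma)$ converges there to a limit $q(\sigma)$. By (18) and Lemma 1, $e^{-B}\le q\le1$. The function $\log q=\lim i^{-1}\log X_i$ is convex. Equations (19) and (20) also give $\sum(\Pi_i-1)<\infty$ and $y_i\to1/q$.

Let $R_i(\sigma)^2=1+\frac12(\log X_i)''(\sigma)$, which is one plus the variance of the density $u_i^2$. If $1/q(\sigma)$ is not a critical value of $|F(\sigma+j\cdot)|$, Lemma 4 gives $\sum_iR_i(\sigma)^{-2}<\infty$.

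This cannot happen on a set of positive measure. Otherwise the sum would be bounded on a set $S$ of positive measure, contained in a compact subinterval of $(\alpha_2,\alpha_3)$. Convexity and $-Bi\le\log X_i\le C$ give $\int_SR_i^2\,d\sigma=O(i)$. By the Cauchy–Schwarz inequality,
$$\sum_i\int_SR_i^{-2}\,d\sigma\ge\sum_i\frac{|S|^2}{\int_SR_i^2\,d\sigma}=\infty,$$
a contradiction. Thus $1/q(\sigma)$ is a critical value for almost every $\sigma\in(\alpha_2,\alpha_3)$.

*Step 6: the critical point is a minimum.* The critical points are the real zeros of a nonzero polynomial in $(\sigma,\omega)$. Apart from finitely many $\sigma$, they form finitely many analytic branches $\omega(\sigma)$. For one branch,
$$\ell(\sigma)=\log|F(\sigma+j\omega(\sigma))|$$
agrees with the concave function $-\log q$ on a set of positive measure. Second divided differences show that $\ell''\le0$ at the non-isolated points of this set.

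Put $\Psi=F'/F$. Along the branch $\Psi$ is real, so $\ell'=\Psi$ and $\ell''=\Psi'\,(1+j\omega')$. The rational function $\Psi'$ has finitely many zeros, so $\ell''<0$ at one of these points. There,
$$\partial_\omega^2\log|F|=-\operatorname{Re}\Psi'=-\frac{\ell''}{1+\omega'^2}>0 .$$
Hence $|F(\sigma+j\cdot)|$ has a local minimum with value $1/q(\sigma)\ge1$, contradicting (A). ∎

## IV. Numerical Evaluation of the Conditions

The values $h=0.72$, $\theta_1=\theta_2=1$ and $\tau_{\bar f}=0.5$ in [1] give $b=c=1.44$ and $r^*=1.5184$.

**Proposition 1.** *If $b^2\ge c$, then (A) holds for all sufficiently large $r$. For $h=0.72$ and $b=c=1.44$, it holds for all $r\ge3$.*

*Proof.* Write $F_r=N/D$, where
$$N(s)=hrs^3+(1+hb)s^2+(b+hc)s+c .$$
Let $N_k,D_k$ be the Taylor coefficients at $\sigma$, and put $x=\omega^2$. Then $|F_r(\sigma+j\omega)|^2=\mathcal P(x)/\mathcal Q(x)$, with
$$\mathcal P=(N_0-N_2x)^2+x(N_1-N_3x)^2=\sum_{k=0}^3p_kx^k,$$
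$$\mathcal Q=(D_0-x)^2+D_1^2x=x^2+q_1x+q_0 .$$
From $b^2\ge c$ we get $D_1^2\ge D_0$, and so $q_1\ge-\sqrt{q_0}$. We claim that (A) holds if, at some $\sigma>0$,
$$p_1<p_0q_1/q_0,\qquad p_2<0,\qquad \mathcal P(x)<\mathcal Q(x)\ \text{for some }x>0 . \tag{24}$$

These inequalities persist for nearby $\sigma$. Suppose that $\mathcal P/\mathcal Q$ has a local minimum $y\ge1$ at $x_0\ge0$. The first inequality excludes $x_0=0$. Therefore
$$\mathcal P-y\mathcal Q=p_3(x-x_0)^2(x-x_1),\qquad x_1<x_0,$$
and the third inequality gives $x_1>0$. As all roots are positive, $d=y-p_0/q_0\in(0,y]$ and $0<p_1-yq_1<-dq_1$. Newton's inequality for the roots gives
$$d^2q_1^2>(p_1-yq_1)^2\ge3(y-p_2)\,dq_0\ge3d^2q_0 .$$
This contradicts $-\sqrt{q_0}\le q_1<0$ and proves the claim.

For large $r$, take $\sigma=hc/(2r)$. Then $p_1/p_0-q_1/q_0\to-2h^2$ and $p_2=N_2^2-2N_1N_3\to-\infty$. At $x=N_1/N_3$,
$$\frac{\mathcal P-\mathcal Q}\sigma\longrightarrow2hc^2-(b^2+2hbc+3h^2c^2)\,\frac{2(b+hc)}{h^2c}<0 .$$
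So (24) holds.

For the numerical gains and $r\ge3$, take $\sigma=1/(2r)\le1/6$. Then
$$N_0=1.44+2.4768\sigma+2.3968\sigma^2,\qquad N_1=2.4768+5.1536\sigma,$$
with $N_2=3.1168$ and $N_3=0.36/\sigma$. Hence $p_2<0$, $q_1<0$ and $p_0/q_0<2$. Expansion gives, on $(0,1/6]$,
$$p_1-2q_1\le-1.22+4.33\sigma+7.62\sigma^2<0,$$
$$(\mathcal P-\mathcal Q)(4\sigma)\le\sigma(-25+117\sigma+48\sigma^2+5\sigma^3)<0 .$$
So (24) holds again. ∎

For identical vehicles with $\tau_i=0.3$ s, a common initial estimate, these values of $h,b,c$, and any estimator gains admitted in Section II, the results read as follows.

| Initial estimate | Maneuver | Learning rate |
|---|---|---|
| $\hat\tau(0)\ge0.198$ s | any sufficiently small one with $\Delta v\ne0$ | decays as $n^{-2}$, by (9) |
| $0<\hat\tau(0)\le0.197$ s | designed for length $N$, size at most $\varepsilon$ | $\lambda_n\ge\delta$ for $C\log(1/\varepsilon)\le n\le N$ |
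| $0<\hat\tau(0)\le0.1$ s | any with a power-law onset | $\limsup\lambda_n\ge\delta$ |

## V. Conclusions

In a C-MRAC platoon that starts at equilibrium, the initial estimates determine how far a leader maneuver remains informative. Below $r^*=1+h^2\theta_2/(2\tau_{\bar f})$, a small maneuver supplies finite total excitation, and the learning time grows at least quadratically with the vehicle index. Above $r^*$, the initial string instability can regenerate the excitation, while adaptation keeps spacing errors and accelerations bounded independently of the length.

Several cases remain open. These include the critical ratio $r=r^*$, large maneuvers throughout the range $r<r^*$, and arbitrary maneuvers when $r>r^*$ but (A) fails. We also do not know whether Theorem 3 holds for unequal ratios, or with $\liminf$ in place of $\limsup$.

## References

[1] Q. Wen, S. Baldi, J. Wang, W. Yu, and D. Liu, "Correct online estimation of the powertrain time constants in adaptive vehicular platooning," arXiv:2608.06835, 2026.

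[2] D. Swaroop, J. K. Hedrick, and S. B. Choi, "Direct adaptive longitudinal control of vehicle platoons," *IEEE Trans. Veh. Technol.*, vol. 50, no. 1, 2001.

[3] Y. A. Harfouch, S. Yuan, and S. Baldi, "An adaptive switched control approach to heterogeneous platooning with intervehicle communication losses," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, 2018.

[4] P. Wijnbergen and B. Besselink, "Existence of decentralized controllers for vehicle platoons: On the role of spacing policies and available measurements," *Syst. Control Lett.*, vol. 145, 2020.

[5] D. Liu, B. Besselink, S. Baldi, W. Yu, and H. L. Trentelman, "An adaptive disturbance decoupling perspective to longitudinal platooning," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[6] Q. Wen, D. Liu, J. Wang, and S. Baldi, "An adaptive longitudinal platooning design based on concurrent learning," arXiv:2608.06840, 2026.

[7] N. Cho, H.-S. Shin, Y. Kim, and A. Tsourdos, "Composite model reference adaptive control with parameter convergence under finite excitation," *IEEE Trans. Autom. Control*, vol. 63, no. 3, 2018.

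[8] P. Oveissi and A. Goel, "Asymptotically vanishing excitation without loss of parameter convergence," arXiv:2610.12353, 2026.

[9] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, no. 3, 1985.

[10] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[11] D. G. Aronson and H. F. Weinberger, "Multidimensional nonlinear diffusion arising in population genetics," *Adv. Math.*, vol. 30, 1978.

[12] W. van Saarloos, "Front propagation into unstable states," *Phys. Rep.*, vol. 386, 2003.

[13] M. E. Schonbek, "$L^2$ decay for weak solutions of the Navier–Stokes equations," *Arch. Ration. Mech. Anal.*, vol. 88, 1985.

[14] Y. Guo and W. A. Strauss, "Instability of periodic BGK equilibria," *Comm. Pure Appl. Math.*, vol. 48, 1995.

[15] S. Agmon and L. Nirenberg, "Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space," *Comm. Pure Appl. Math.*, vol. 20, 1967.
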